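\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\HS}{\mathrm{HS}}

\title{Optimal precision allocation from main effects\\ for convex specifications at high Gaussian yield}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given-data Sobol' indices have been used to decide which of the $10^4$--$10^5$ weights of an analog neural network should be programmed more precisely. The resulting choice has no optimality guarantee, because main effects do not measure interactions. We show that main effects suffice for this decision when the errors are independent and Gaussian, the acceptance region is convex, and the probability of acceptance (the yield) is high.

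Our main result is that, for every closed convex set in every dimension, the designs with yield above $0.9$ form a convex set in the nominal values and the log-tolerances, and the log-yield is concave on this set. Above $0.95$ the yield itself is concave. This removes the symmetry assumption from the (B)-theorem of Gaussian geometry for sets of large measure, and it allows the mean to vary as well. The levels cannot be lowered to $0.79$ and $0.84$, respectively, and convexity in the tolerances themselves fails at every level.

The gradient of the yield consists of two coefficients of each main effect, so these coefficients certify global optimality. Starting from yield above $0.9$, we optimize over a convex budget using only random realizations, with a sample size that is polynomial in the budget and the accuracy and logarithmic in the dimension. Starting from yield above $0.95$, we match the best choice of $k$ exactly programmed weights to within $\varepsilon$ using $O(k\log(k/\varepsilon)\log(1/\varepsilon))$ weights. In the same regime, ranking by first-order Sobol' index can gain almost nothing from $o(k^2)$ weights.
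\end{abstract}

\section{Introduction}
A sensitivity analysis is often carried out to decide where to spend a limited budget on reducing uncertainty. Portone et al.~\cite{portone} scaled given-data Sobol' index estimators~\cite{plischke,borgonovo} to more than $10^5$ inputs for one such decision. Each weight of an analog neural network is stored with a random error, smaller errors cost energy, and one must choose the weights to program precisely. They rank the weights by first-order index. They also point out that this ranking need not be optimal, and that the total-order indices, which would account for interactions, are out of reach.

In this paper we study the decision itself, subject to the following difficulties:
\begin{itemize}
\item The inputs are very numerous and may interact at every order.
\item The size of each error can be chosen, but its value cannot. Only random realizations are observed.
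\item The set of acceptable weights is convex but has no symmetry about the nominal weights. Classification margins, for example, are one-sided constraints.
\end{itemize}

Choosing nominal values and tolerances to secure a high yield is a classical problem of circuit design~\cite{bandler,director}. For fixed tolerances and a convex acceptance region, the yield is log-concave in the nominal values by Pr\'ekopa's theorem~\cite{prekopa}, and Ehrhard's inequality~\cite{ehrhard} sharpens this. Neither result applies when the tolerances change by different factors. The literature on chance constraints proves convexity at high probability levels in the original decision variables, either for special constraints~\cite{lubin} or above thresholds that depend on the dimension or on the problem data~\cite{henrion,ackooij}.

The closest earlier result is the (B)-theorem of Cordero-Erausquin, Fradelizi and Maurey~\cite{cfm}. In our language, it says that the log-yield is concave in the log-tolerances when the acceptance region is convex and \emph{symmetric} about the nominal point. Its equality cases and stability are studied in~\cite{hlrv,putterman}. Without symmetry the statement is false~\cite{nayar}, even if the barycenter is at the origin~\cite{cerotem}. We are not aware of an earlier version for general convex sets with a threshold independent of the dimension.

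A second line of work asks what one-dimensional summaries reveal about convex models. Xu, Chen and Lafferty~\cite{xu} give conditions under which an additive fit of a convex function omits no relevant variable. De, Nadimpalli and Servedio~\cite{dns} study, for symmetric convex sets, the coefficient that we call $j_i$ below. These works concern the relevance of inputs and do not optimize their precision.

For independent Gaussian errors and closed convex acceptance regions, our contributions are:
\begin{itemize}
\item Joint concavity in the nominal values and the log-tolerances, without symmetry and in every dimension. It holds for the log-yield above yield $0.9$, and for the yield above $0.95$ (Theorem~\ref{thm:main}).
\item A bound, computed from main effects at one design in this range, on what other designs can achieve (Corollary~\ref{cor:cert}).
\item A streaming method that starts above yield $0.9$ and approaches the global optimum over a convex budget, and a greedy method that starts above $0.95$ and competes with the best $k$ weights using logarithmically more (Theorems~\ref{thm:fw} and~\ref{thm:greedy}).
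\item Examples showing that a high yield and a change of coordinates are both needed, and that ranking by first-order index can be far from optimal.
\end{itemize}

Section~\ref{sec:background} defines the model, and Section~\ref{sec:methods} states the results and algorithms. Section~\ref{sec:examples} gives the examples. Section~\ref{sec:application} describes the consequences for analog networks, and Section~\ref{sec:conclusions} lists open questions. The remaining proofs are in the appendices.

\section{Background}\label{sec:background}
Let $X\sim\mathcal N(0,I_d)$ have law $\gamma$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. A \emph{design} $z=(w,\sigma)$ consists of nominal weights $w\in\R^d$ and tolerances $\sigma\in(0,\infty)^d$. The realized weights are $Z=w+\sigma\circ X$, where $\circ$ is the entrywise product. A \emph{specification} is a closed convex set $K\subseteq\R^d$, and its \emph{yield} is
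\[
u(z)=P(w+\sigma\circ X\in K).
\]
More generally, we consider a \emph{score} and its mean,
\[
Y=\frac1M\sum_{m=1}^M \mathbf 1\{Z\in K_m\},\qquad U(z)=\E Y,
\]
where $K_1,\dots,K_M$ are specifications. When $M=1$ we have $U=u$.

The main effect of input $i$ is $\E[Y\mid X_i]$, and its first-order Sobol' index is $S_i=\Var(\E[Y\mid X_i])/\Var Y$~\cite{sobol}. We use only two Hermite coefficients of the main effect:
\begin{equation}\label{eq:coef}
p_i=\E[X_iY]=\sigma_i\frac{\partial U}{\partial w_i},\qquad
j_i=\E[(1-X_i^2)Y]=-\frac{\partial U}{\partial\log\sigma_i}.
\end{equation}
The derivative formulas follow by differentiating the Gaussian density. The Cauchy--Schwarz inequality gives $|j_i|\le(2S_i\Var Y)^{1/2}$.

These coefficients are easy to estimate from given data. Let $\hat\jmath_i$ be the average of $(1-X_i^2)Y$ over $N$ realizations. All $d$ averages, and the average $\bar Y$, can be computed in one pass with $d+1$ running sums. Since $0\le Y\le1$, Bernstein's inequality for subexponential variables shows that, for $\eta\in(0,1]$ and $\delta\in(0,1/2]$,
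\begin{equation}\label{eq:bernstein}
N\ge C\eta^{-2}\log(d/\delta)\quad\Longrightarrow\quad
P\Big(\max_i|\hat\jmath_i-j_i|\le\eta,\ |\bar Y-U|\le\eta\Big)\ge1-\delta .
\end{equation}
Throughout, $C$ denotes an absolute constant.

We also use Ehrhard's inequality~\cite{ehrhard}. For convex sets $A,A'$ of positive measure and $\theta\in[0,1]$, it states that
\[
\Phi^{-1}\big(\gamma((1-\theta)A+\theta A')\big)\ge(1-\theta)\Phi^{-1}(\gamma(A))+\theta\,\Phi^{-1}(\gamma(A')).
\]

\section{Methods}\label{sec:methods}
\subsection{Concavity of the yield}
For $\kappa>0$, the \emph{$\kappa$-coordinates} of a design are $(w,\sigma_1^\kappa,\dots,\sigma_d^\kappa)$. The $0$-coordinates are $(w,\log\sigma_1,\dots,\log\sigma_d)$.

\begin{theorem}[Concavity at high yield]\label{thm:main}
Let $d\ge1$ and let $K\subseteq\R^d$ be closed and convex.
\begin{enumerate}
\item[(a)] In $\kappa$-coordinates with $0\le\kappa\le1/12$, the set $\{u>0.9\}$ is convex and $\log u$ is concave on it.
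\item[(b)] In $\kappa$-coordinates with $0\le\kappa\le1/5$, the set $\{u>0.95\}$ is convex and $u$ is concave on it.
\end{enumerate}
More generally, (a) holds on $\{u>y\}$ for $y\in[0.9,1)$ and $0\le\kappa\le\kappa_0(y)$, and (b) holds on $\{u>y\}$ for $y\in[0.95,1)$ and $0\le\kappa\le\kappa_1(y)$. The exponents $\kappa_0(y)$ and $\kappa_1(y)$ are given in~\eqref{eq:constants}, and both tend to $1/2$ as $y\to1$.
\end{theorem}

The proof is in Appendix~\ref{app:concavity}. It starts from the $L^2$ method of~\cite{cfm}. Without symmetry, that method leaves a term of the wrong sign, proportional to the squared mean of $X$ among accepted realizations. We show that the method also contains an unused gain, proportional to the variance that $X$ loses on acceptance. Ehrhard's inequality bounds the bad term by a small multiple of this lost variance when the yield is high. Part (b) needs a second gain, which comes from an entropy bound.

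The theorem also applies to continuous outputs through their upper quantiles.

\begin{corollary}[Upper quantiles]\label{cor:quantile}
Let $F:\R^d\to\R$ be convex, and let $y\in[0.9,1)$. The quantile $q(z)=\inf\{r:P(F(Z)\le r)>y\}$ is a convex function of the design in $\kappa$-coordinates, for $0\le\kappa\le1/12$.
\end{corollary}

\subsection{A given-data certificate}
A concave function lies below its tangent plane, and by~\eqref{eq:coef} this plane is determined by main effects. For $A\subseteq\{1,\dots,d\}$, let $U_A$ be the mean score obtained from the design $z$ by setting $\sigma_i=0$ for $i\in A$.

\begin{corollary}[Certificate]\label{cor:cert}
Let $p_i$ and $j_i$ be evaluated at $z=(w,\sigma)$, and let $z'=(w',\sigma')$ be another design.
\begin{enumerate}
\item[(a)] If $M=1$ and both yields exceed $0.9$, then
\[
\log\frac{u(z')}{u(z)}\le\frac1{u(z)}\sum_{i=1}^d\Big[p_i\frac{w_i'-w_i}{\sigma_i}+12\,j_i\Big(1-(\sigma_i'/\sigma_i)^{1/12}\Big)\Big].
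\]
\item[(b)] If every $K_m$ has yield above $0.95$ at both designs, then
\[
U(z')-U(z)\le\sum_{i=1}^d\Big[p_i\frac{w_i'-w_i}{\sigma_i}+5\,j_i\Big(1-(\sigma_i'/\sigma_i)^{1/5}\Big)\Big].
\]
\item[(c)] If every $K_m$ has yield above $0.95$ at $z$, then for every $A$,
\[
0\le U_A-U(z)\le5\sum_{i\in A}j_i\le5\sqrt{2\Var Y}\,\sum_{i\in A}\sqrt{S_i}.
\]
\end{enumerate}
\end{corollary}

Part (a) shows that a design with yield above $0.9$ that satisfies the first-order optimality conditions over a convex budget is a global maximizer. Part (c) says that interactions cannot hide a valuable group of weights. The benefit of making a whole group exact is controlled by the individual main effects of its members, whatever the size of the group.

\subsection{Allocating a continuous budget}
Fix $w$ and one specification, and write $t=\log\sigma$. Let $\cB\subset\R^d$ be a compact convex set of admissible $t$, with $\ell^1$-diameter at most $D$, where $D\ge1$. We use the Frank--Wolfe method~\cite{fw,jaggi} with estimated gradients. Given $\varepsilon$ and a current point $t\in\cB$, one round consists of three steps:
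\begin{enumerate}
\item Draw $N$ realizations at $t$, and set $\hat g_i=-\hat\jmath_i/\bar Y$.
\item Find $t^+\in\cB$ maximizing $\hat G=\hat g\cdot(t^+-t)$. If $\hat G\le3\varepsilon/4$, stop and return $t$.
\item Otherwise replace $t$ by $t+\hat G\,(t^+-t)/(4D^2)$.
\end{enumerate}

\begin{theorem}[Global optimization]\label{thm:fw}
Let $\varepsilon,\delta\in(0,1/2]$, and suppose that the initial point lies in $\cB$ and has yield above $0.9$. Take $N=\lceil C(D/\varepsilon)^2\log(dD/(\varepsilon\delta))\rceil$. With probability at least $1-\delta$, the method stops within $40D^2/\varepsilon$ rounds and returns $t\in\cB$ with $u(t)\ge e^{-\varepsilon}\max_{\cB}u$.
\end{theorem}

An important case is $\cB=\{t\le t^0:\sum_i(t_i^0-t_i)\le k\}$, which allows $k$ units of extra precision in total. Then $D=2k$ is admissible, and each round moves precision toward the weight with the largest $\hat\jmath_i$. The total sample size is $O(k^4\varepsilon^{-3}\log(dk/(\varepsilon\delta)))$. Remark~\ref{rem:start} treats the case where no admissible starting point of high yield is known.

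\subsection{Selecting weights to program exactly}
Now suppose that each weight is either left alone or made exact. In each round, the greedy method draws $N$ realizations at the current design and sets $\sigma_i=0$ for the remaining weight with the largest $\hat\jmath_i$. It stops early if no weight remains.

\begin{theorem}[Greedy selection]\label{thm:greedy}
Suppose that every $K_m$ has yield above $0.95$ at the initial design. Let $k\ge1$ and $\varepsilon,\delta\in(0,1/2]$, and set
\[
n=\big\lceil80k\log(60k/\varepsilon)\log(1/\varepsilon)\big\rceil,\qquad
N=\big\lceil C(k/\varepsilon)^2\log(dn/\delta)\big\rceil .
\]
With probability at least $1-\delta$, the set $\hat A$ selected in $n$ rounds satisfies
\[
U_{\hat A}\ge\max_{|A|\le k}U_A-\varepsilon .
\]
\end{theorem}

The method sees only the total score, and the guarantee does not depend on $M$. The proofs of Theorems~\ref{thm:fw} and~\ref{thm:greedy} are in Appendix~\ref{app:algorithms}.

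\section{Analytical investigations}\label{sec:examples}
\subsection{The yield must be high}
Take $d=1$, $K=(-\infty,1]$ and $w=0$, so that $u=\Phi(h)$ with $h=e^{-t}$. Then
\[
\frac{d^2u}{dt^2}=h\varphi(h)(1-h^2),\qquad
\frac{d^2\log u}{dt^2}=\frac{h\varphi(h)}{\Phi(h)}\Big(1-h^2-\frac{h\varphi(h)}{\Phi(h)}\Big).
\]
The second expression is positive at $h=0.81$, where $u>0.79$. The first is positive for all $h<1$, and $\Phi(1)>0.84$. So the levels in Theorem~\ref{thm:main}(a) and (b) cannot be lowered to $0.79$ and $0.84$, even for $\kappa=0$.

\subsection{The tolerances are the wrong coordinates}
For no $y\in(0,1)$ is the set $\{u>y\}$ always convex in $(w,\sigma)$. To see this, let $K=(-\infty,0]^2$. The yield is $\Phi(h_1)\Phi(h_2)$, where $h_i=-w_i/\sigma_i$. Choose $a<b$ with $\Phi(a)^2<y<\Phi(a)\Phi(b)$, and consider the two designs
\[
\sigma=(1,\eta),\ h=(a,b)\qquad\text{and}\qquad\sigma=(\eta,1),\ h=(b,a).
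\]
Both have yield above $y$. At their midpoint $h_1=h_2=(a+\eta b)/(1+\eta)$, so the yield is below $y$ for small $\eta$.

The failure persists when the nominal weights are fixed. Replace each half-line by $\{(x_0,x)\in\R\times\R^n:x_0+|x|/\sqrt n\le1\}$, with nominal point $0$. Give $x_0$ tolerance $\sigma$ and the other coordinates tolerance $\tau$. As $n\to\infty$, the yield of this factor tends to $\Phi((1-\tau)/\sigma)$, so $\tau-1$ plays the role of $w$. Multiplying the two designs above by a small common constant makes $\tau=1+w$ positive. For large $n$ we obtain a set $\{u>y\}$ that is not convex in the tolerances alone.

\subsection{Ranking by first-order index}\label{sec:ranking}
Let $k\ge8$ and $n=\lfloor k^2/50\rfloor$. Take $w=0$, unit tolerances and
\[
K=\big\{|x_1+\dots+x_k|\le2.2\sqrt k\big\}\cap\big\{|x_l|\le r\text{ for }k<l\le k+n\big\},
\]
where $P(|X_l|>r)=k^{-2}$. The first constraint holds with probability $0.972\ldots$, and the others hold jointly with probability at least $0.98$. Hence $u>0.95$, and making the first $k$ weights exact raises the yield by more than $0.027$.

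For $i\le k$, the main effect is even and its second derivative is at most $1/k$ in absolute value. Its variance is therefore at most $\E(X_i^2/(2k))^2=0.75\,k^{-2}$. For $l>k$, the main effect has variance $u^2k^{-2}/(1-k^{-2})>0.9\,k^{-2}$. Both bounds remain valid after any of the last $n$ weights have been made exact.

So ranking by $S_i$ selects the last $n$ weights first, even if the indices are known exactly and are recomputed after each choice. Its first $m\le n$ choices raise the yield by at most $m/k^2$. Thus $o(k^2)$ weights chosen by $S_i$ give a vanishing fraction of the gain available from $k$ weights. By Theorem~\ref{thm:greedy}, $O(k\log k)$ weights chosen by $j_i$ give any fixed fraction less than one.

\section{Application to analog neural networks}\label{sec:application}
Suppose that the class scores of a network are affine in the weights subject to programming error. This holds exactly for the final layer, and for a network linearized at its trained weights. The weights that give the correct class a maximal score on test image $m$ then form a polyhedron $K_m$. This polyhedron is generally not symmetric about the trained weights, so the (B)-theorem does not apply to it.

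The score $Y$ is then the test accuracy, which is the output studied in the classification example of~\cite{portone}. Corollary~\ref{cor:cert}(b,c) and Theorem~\ref{thm:greedy} apply to any test set whose images are each classified correctly with probability above $0.95$. Theorem~\ref{thm:fw} applies to a single requirement met with probability above $0.9$, such as a bound on a convex loss.

Natural energy budgets are convex in $\log\sigma$. If each programming step reduces the tolerance by a fixed factor, the cost is linear in $\log\sigma$. Costs of the form $\sum_i\sigma_i^{-\theta}$ with $\theta>0$ are also convex. The data needed are of the same kind as in~\cite{portone}, namely realized weights and outputs, but the algorithms need a fresh batch after each change of precision.

The results do not cover the experiments of~\cite{portone} as they stand. Their networks are nonlinear in the weights, their conductances can be truncated, and their classifier starts from a mean accuracy of about $68\%$. For such networks the gradient formula~\eqref{eq:coef} still holds under Gaussian errors, but we prove no global guarantee.

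\section{Conclusions}\label{sec:conclusions}
For convex specifications and independent Gaussian errors, precision allocation at high yield is a convex problem in every dimension. Main effects supply its gradient, so global optimality can be reached and checked without estimating any interaction. The useful summary of a main effect for this purpose is the coefficient $j_i$. Its variance $S_i$ bounds the possible benefit but can rank the weights badly.

Several questions remain. The best level in Theorem~\ref{thm:main}(a) lies between $0.79$ and $0.9$, and it would be interesting to know whether half-spaces are extremal. Our exponents approach $1/2$ at high yield, while the exponent $1$ is impossible; we do not know whether every exponent below $1$ is eventually admissible. We have not optimized the sample sizes or the logarithmic factors in Theorem~\ref{thm:greedy}. Extensions to truncated errors and to scores that include low-yield specifications would bring the theory closer to the hardware.

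\appendix
\section{Concavity of the yield}\label{app:concavity}
We first bound the second derivative of the yield when $K$ is smooth and bounded. We then pass to general $K$, and from a local statement to a global one.

\subsection{Preliminaries}
For $y\in(1/2,1)$, put $h=\Phi^{-1}(y)$ and $r=\Phi^{-1}((1+y)/2)$, and define
\begin{equation}\label{eq:constants}
\begin{gathered}
V=1-\frac{2r\varphi(r)}{y},\qquad\alpha=\frac{2V}{3+V},\qquad\beta=\frac{yh}{\varphi(h)},\\
\kappa_0(y)=\alpha-\frac{2-\alpha}{\beta},\qquad
\kappa_1(y)=1-\frac{1-\kappa_0(y)}{1-2\log(1/y)} .
\end{gathered}
\end{equation}
We use $\kappa_0$ for $y\ge0.9$ and $\kappa_1$ for $y\ge0.95$. The number $V$ is the variance of a standard normal variable conditioned on $[-r,r]$. Both exponents increase with $y$ in these ranges and tend to $1/2$. Numerically,
\[
\begin{array}{c|ccccc}
y&V&\alpha&\beta&\kappa_0&\kappa_1\\\hline
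0.90&0.6230&0.3439&6.572&0.0919&\\
0.95&0.7588&0.4038&15.15&0.2984&0.2182
\end{array}
\]
In particular, $\kappa_0(0.9)>1/12$ and $\kappa_1(0.95)>1/5$.

Fix a design. Replacing $K$ by $\{x:w+\sigma\circ x\in K\}$, we may assume that $w=0$, $\sigma=(1,\dots,1)$ and $u=\gamma(K)$. Until the end of Proposition~\ref{prop:local}, the symbols $\E$, $\Var$ and $\Cov$ refer to $\nu$, the measure $\gamma$ conditioned on $K$. Write
\[
\mu=\E x,\qquad\Sigma=\Cov(x),\qquad H=I-\Sigma,\qquad J=I-\E[xx^\top]=H-\mu\mu^\top,
\]
and $J_i=J_{ii}$. By~\eqref{eq:coef}, $J_i=j_i/u=-\partial\log u/\partial\log\sigma_i$.

For $a,b\in\R^d$, let $\ell(s)$ be the log-yield of the design with $w_i=sb_i$ and $\sigma_i=e^{sa_i}$. This is a general straight line through our design in $0$-coordinates. Set
\[
v(x)=a\circ x+b,\qquad f(x)=x\cdot v(x).
\]
Up to a constant, the log-density of $Z$ along this line is $-\frac12|e^{-sa}\circ(x-sb)|^2-s\sum_ia_i$. Differentiating at $s=0$ gives
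\begin{align}
\ell'&=\E[x\cdot v-\dv v],\label{eq:first}\\
\ell''&=\Var f-\E|v|^2-2\,\E[(a\circ x)\cdot v]+\E|a\circ x|^2.\label{eq:second}
\end{align}

\begin{lemma}[Moments at high yield]\label{lem:moments}
If $u>y>1/2$, then $J\succeq\beta\mu\mu^\top$ and $\Sigma\succeq VI$. In particular, reducing any tolerances of a design with yield above $1/2$ does not reduce its yield.
\end{lemma}
\begin{proof}
The case $u=1$ is trivial. Otherwise, the function $\xi\mapsto\gamma(K-\xi)$ has gradient $u\mu$ and Hessian $-uJ$ at $0$. Its composition with $\Phi^{-1}$ is concave by Ehrhard's inequality. With $h_u=\Phi^{-1}(u)$, this gives $J\succeq(uh_u/\varphi(h_u))\mu\mu^\top\succeq\beta\mu\mu^\top$. Hence $J_i\ge0$ wherever $u>1/2$, which proves the monotonicity.

For a unit vector $e$, any $m\in\R$ and any $\rho>0$, we have $\nu(|e\cdot x-m|\le\rho)\le(2\Phi(\rho)-1)/y$. So $|e\cdot x-m|$ stochastically dominates the absolute value of a standard normal variable conditioned on $[-r,r]$. Taking $m=e\cdot\mu$ gives $e^\top\Sigma e\ge V$.
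\end{proof}

\subsection{Smooth bounded specifications}
In this subsection $K$ is a convex body with smooth boundary, outer normal $n$ and second fundamental form $\II\succeq0$. Let $\cL=-\Delta+x\cdot\nabla$, and use the inner product
\[
\langle\psi,\chi\rangle=\E[\psi\chi+\nabla\psi\cdot\nabla\chi],
\]
with norm $\|\cdot\|$. For vector fields we sum over the components. All functions below are smooth up to the boundary, by elliptic regularity for the Neumann problem.

If $\partial_n\phi=0$ on $\partial K$, the Gaussian Reilly formula (see~\cite{km}) states that
\begin{equation}\label{eq:reilly}
\E(\cL\phi)^2=\E\|\nabla^2\phi\|_{\HS}^2+\E|\nabla\phi|^2+\int_{\partial K}\II(\nabla\phi,\nabla\phi)\,d\nu_\partial\ \ge\ \|\nabla\phi\|^2 .
\end{equation}
Here $\nu_\partial$ is surface measure weighted by the density of $\nu$. The next lemma is the standard $L^2$ argument of~\cite{cfm}, in the Neumann form used by Klartag~\cite{klartag}.

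\begin{lemma}[Variance bounds]\label{lem:variance}
For every smooth $F$ on $K$ there is a vector field $\psi$ such that
\begin{equation}\label{eq:dual}
\E[\dv\psi-x\cdot\psi]=0,\qquad\Var F\le2\,\E[\nabla F\cdot\psi]-\|\psi\|^2 .
\end{equation}
Moreover, $H$ is positive definite, and
\begin{equation}\label{eq:half}
\Var F\le\tfrac12\E|\nabla F|^2+\tfrac12|\E\nabla F|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Solve $\cL\phi=F-\E F$ with $\partial_n\phi=0$, and take $\psi=\nabla\phi$. The first claim is the identity $\E\cL\phi=0$. Also $\Var F=\E[\nabla F\cdot\psi]=\E(\cL\phi)^2$, so~\eqref{eq:reilly} gives the second claim.

It follows that $\Var F\le\E|\nabla F|^2-\E|\psi-\nabla F|^2$, which contains the Poincar\'e inequality. For $F=e\cdot x$ with $|e|=1$, the field $\psi$ is tangent to $\partial K$, so it is not identically $e$. Hence $e^\top\Sigma e<1$.

Finally, apply the Poincar\'e inequality to each $\psi_i$ in~\eqref{eq:dual}. The contribution of index $i$ is at most
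\[
2\,\E\partial_iF\,\E\psi_i-(\E\psi_i)^2+2\Cov(\partial_iF,\psi_i)-2\Var\psi_i\le(\E\partial_iF)^2+\tfrac12\Var(\partial_iF).
\]
Summing over $i$ proves~\eqref{eq:half}.
\end{proof}

Let $g_i$ solve $g_i+\cL g_i=x_i$ with $\partial_ng_i=0$, and put
\[
\zeta_i=x_i-2g_i,\qquad B_i=\|\zeta_i\|^2,\qquad B=\sum_iB_i .
\]
Integration by parts gives, for every smooth function $\chi$,
\begin{equation}\label{eq:represent}
\langle g_i,\chi\rangle=\E[x_i\chi],\qquad
\langle\zeta_i,\chi\rangle=\E[\partial_i\chi-x_i\chi]=\int_{\partial K}\chi\,n_i\,d\nu_\partial .
\end{equation}
The last expression shows that $B>0$.

\begin{lemma}[Second derivative]\label{lem:second}
For all $a,b\in\R^d$,
\[
\ell''\le-\sum_ia_i^2(J_i-B_i)-\frac1B\Big(\ell'+\sum_ia_iB_i\Big)^2 .
\]
\end{lemma}
\begin{proof}
Apply~\eqref{eq:dual} to $f$. By~\eqref{eq:represent}, the constraint on $\psi$ reads $\langle\zeta,\psi\rangle=0$. Since $\partial_if=2a_ix_i+b_i$, we also have $\E[\nabla f\cdot\psi]=\langle\omega,\psi\rangle$, where
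\[
\omega_i=2a_ig_i+b_i=v_i-a_i\zeta_i .
\]
Maximizing over all $\psi$ orthogonal to $\zeta$ yields
\[
\Var f\le\|\omega\|^2-\langle\omega,\zeta\rangle^2/B .
\]
By~\eqref{eq:represent}, $\langle\zeta_i,v_i\rangle=a_i-\E[x_iv_i]$. Together with~\eqref{eq:first}, this gives
\begin{align*}
\langle\omega,\zeta\rangle&=-\ell'-\sum_ia_iB_i,\\
\|\omega\|^2&=\E|v|^2-|a|^2+2\,\E[(a\circ x)\cdot v]+\sum_ia_i^2B_i .
\end{align*}
Substitute these into~\eqref{eq:second}, and use $\E|a\circ x|^2-|a|^2=-\sum_ia_i^2J_i$.
\end{proof}

The next lemma is the step that replaces symmetry.

\begin{lemma}[Coordinate bound]\label{lem:coordinate}
For every $i$,
\begin{equation}\label{eq:gain}
J_i-B_i\ge\big[2\Sigma H(3I+\Sigma)^{-1}-2\mu\mu^\top\big]_{ii}.
\end{equation}
Consequently, if $u>y\ge0.9$, then $B_i\le(1-\kappa_0(y))J_i$.
\end{lemma}
\begin{proof}
By~\eqref{eq:represent}, $B_i=1-3\,\E x_i^2+4\|g_i\|^2$. Hence
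\begin{equation}\label{eq:JB}
J_i-B_i=2\Sigma_{ii}+2\mu_i^2-4\|g_i\|^2 .
\end{equation}
Separating the mean of $g_i$ in the identity $\|g_i\|^2=2\,\E[x_ig_i]-\|g_i\|^2$ gives
\[
\|g_i\|^2\le\mu_i^2+R,\qquad R=2\Cov(x_i,g_i)-\Var g_i-\E|\nabla g_i|^2 .
\]

To bound $R$, write $g_i=c\cdot x+\chi$ with $c=\E\nabla g_i$, so that $\E\nabla\chi=0$. Put $q=\Cov(x,\chi)\in\R^d$. Applying~\eqref{eq:half} to $\xi\cdot x+\chi$ gives, for every $\xi\in\R^d$,
\[
2\,\xi\cdot q-\xi^\top H\xi+\Var\chi\le\tfrac12\E|\nabla\chi|^2 .
\]
Taking $\xi=H^{-1}q$ yields $\E|\nabla\chi|^2\ge2\Var\chi+2q^\top H^{-1}q$. Linear regression of $\chi$ on $x$ gives $\Var\chi\ge q^\top\Sigma^{-1}q$. Since $\E|\nabla g_i|^2=|c|^2+\E|\nabla\chi|^2$, we obtain
\[
R\le2\,e_i\cdot(\Sigma c+q)-c^\top(I+\Sigma)c-2\,c\cdot q-q^\top(3\Sigma^{-1}+2H^{-1})q .
\]

We maximize the right-hand side over $c$ and $q$ in an eigenbasis of $\Sigma$. For an eigenvalue $\lambda\in(0,1)$, the quadratic part has the matrix
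\[
Q=\begin{pmatrix}1+\lambda&1\\[2pt]1&\dfrac{3-\lambda}{\lambda(1-\lambda)}\end{pmatrix},\qquad
\det Q=\frac{3+\lambda}{\lambda(1-\lambda)}>0,
\]
and a direct computation gives $(\lambda,1)\,Q^{-1}(\lambda,1)^\top=\lambda(1+\lambda)/(3+\lambda)$. Therefore
\[
R\le\big[\Sigma(I+\Sigma)(3I+\Sigma)^{-1}\big]_{ii}.
\]
Inserting this into~\eqref{eq:JB} proves~\eqref{eq:gain}.

Now let $u>y$. The matrices $\Sigma$ and $H$ commute, and $\Sigma\succeq VI$ by Lemma~\ref{lem:moments}. So the matrix in~\eqref{eq:gain} dominates
\[
\alpha H-2\mu\mu^\top=\alpha J-(2-\alpha)\mu\mu^\top\succeq\Big(\alpha-\frac{2-\alpha}{\beta}\Big)J,
\]
where the last step uses $\mu\mu^\top\preceq J/\beta$.
\end{proof}

Summing the coordinate bounds would give an estimate of $B$ that grows with the dimension. The following estimate does not. It combines a Bakry--\'Emery gradient bound with a change of variables of the kind used in transport proofs of Gaussian entropy inequalities~\cite{talagrand}.

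\begin{lemma}[Entropy bound]\label{lem:entropy}
We have $B\le2\log(1/u)$.
\end{lemma}
\begin{proof}
Fix a unit vector $e$, and let $g=\sum_ie_ig_i$ and $\Theta=|\nabla g|^2$. Differentiating $g+\cL g=e\cdot x$ gives $\cL\nabla g+2\nabla g=e$. Hence
\[
\cL\Theta=2\,e\cdot\nabla g-4\Theta-2\|\nabla^2g\|_{\HS}^2,
\]
which is negative wherever $\Theta>1/4$. On the boundary, $\partial_n\Theta=-2\,\II(\nabla g,\nabla g)\le0$. Integration by parts therefore gives $\E[(\Theta-\frac14)_+\cL\Theta]\ge0$, which forces $\Theta\le1/4$ everywhere.

Thus the Jacobian of $(g_1,\dots,g_d)$ has operator norm at most $1/2$. The Jacobian $\Lambda$ of $\zeta$ consequently has positive semidefinite symmetric part. It follows that $x\mapsto x+\zeta(x)$ is injective on $K$, and that $(I+s\Lambda)^{-1}$ has operator norm at most $1$ for $s\ge0$. The second derivative of $s\mapsto\log\det(I+s\Lambda)$ is $-\tr\big(((I+s\Lambda)^{-1}\Lambda)^2\big)\ge-\|\Lambda\|_{\HS}^2$. Therefore
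\[
\log\det(I+\Lambda)\ge\tr\Lambda-\tfrac12\|\Lambda\|_{\HS}^2 .
\]

The image of $K$ under $x+\zeta$ has Gaussian measure at most $1$. By the change of variables formula and Jensen's inequality,
\begin{align*}
1&\ge u\,\E\exp\Big(-x\cdot\zeta-\tfrac12|\zeta|^2+\log\det(I+\Lambda)\Big)\\
&\ge u\exp\Big(\E[\dv\zeta-x\cdot\zeta]-\tfrac12\|\zeta\|^2\Big).
\end{align*}
By~\eqref{eq:represent}, the last exponent equals $B-B/2$.
\end{proof}

\subsection{Extension to general specifications}
\begin{proposition}[Local concavity]\label{prop:local}
Let $K$ be closed and convex with $u>y$, and let $a,b\in\R^d$. Then
\begin{align*}
\ell''&\le-\kappa_0(y)\sum_ia_i^2J_i&&\text{if }y\ge0.9,\\
\ell''+(\ell')^2&\le-\kappa_1(y)\sum_ia_i^2J_i&&\text{if }y\ge0.95 .
\end{align*}
\end{proposition}
\begin{proof}
Suppose first that $K$ is smooth and bounded. The first inequality follows from Lemmas~\ref{lem:second} and~\ref{lem:coordinate}.

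For the second, Lemma~\ref{lem:entropy} gives $B\le2\log(1/y)<1$. Put $T=\sum_ia_iB_i$. Maximization over $m\in\R$ and the Cauchy--Schwarz inequality give
\[
m^2-\frac{(m+T)^2}{B}\le\frac{T^2}{1-B}\le\frac{B}{1-B}\sum_ia_i^2B_i .
\]
Taking $m=\ell'$ in Lemma~\ref{lem:second}, we obtain
\[
\ell''+(\ell')^2\le-\sum_ia_i^2\Big(J_i-\frac{B_i}{1-B}\Big),
\]
and Lemma~\ref{lem:coordinate} finishes this case.

In general, choose smooth convex bodies whose indicator functions converge almost everywhere to that of $K$. Their measures eventually exceed $y$. By~\eqref{eq:first} and~\eqref{eq:second}, both inequalities involve only moments of $\nu$ of order at most four. These converge by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Psi=\log u$ in case (a) and $\Psi=u$ in case (b), and write $t=\log\sigma$. Recall that $J_i\ge0$. For the stated $\kappa$, Proposition~\ref{prop:local} says that at every design with $u>y$, the Hessian of $\Psi$ in $(w,t)$ satisfies
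\[
\nabla^2\Psi\big[(\dot w,\dot t),(\dot w,\dot t)\big]\le\kappa\sum_i\dot t_i^{\,2}\,\partial_{t_i}\Psi .
\]
Along a straight line in $\kappa$-coordinates, $\ddot w=0$ and $\ddot t_i=-\kappa\dot t_i^{\,2}$. By the chain rule, $\Psi$ has nonpositive second derivative along such a line wherever $u>y$.

It remains to show that $\{u>y\}$ is convex. Take two designs in this set, and let $y'>y$ be the smaller of their yields. Their nominal points lie in the interior of $K$, because otherwise a separating half-space would give yield at most $1/2$. Let $\Gamma_1$ be the segment joining the designs in $\kappa$-coordinates. For $\lambda\in(0,1]$, let $\Gamma_\lambda$ be obtained from $\Gamma_1$ by multiplying all tolerances by $\lambda$. This is again a segment, and by Lemma~\ref{lem:moments} its endpoints have yield at least $y'$.

Consider the set of $\lambda$ such that $u>y$ throughout $\Gamma_\lambda$. It is open in $(0,1]$. It contains all small $\lambda$, since the nominal points form a compact subset of the interior of $K$. For $\lambda$ in this set, $\Psi$ is concave on $\Gamma_\lambda$, so in fact $u\ge y'$ there. The set is therefore also closed in $(0,1]$, and it contains $1$.
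\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:quantile}]
Take designs $z_0,z_1$ and numbers $r_0>q(z_0)$, $r_1>q(z_1)$. Let $(z_\theta,r_\theta)$ be a convex combination, with the designs combined in $\kappa$-coordinates. Apply Theorem~\ref{thm:main}(a) to the epigraph of $F$ in $\R^{d+1}$, giving the last coordinate nominal value $r_\theta$ and tolerance $\eta$.

There is $y'>y$ such that both endpoint yields are at least $y'$ for all small $\eta$. By log-concavity, the yield at $\theta$ is also at least $y'$. Letting $\eta\to0$ gives $P(F(Z_\theta)\le r_\theta)\ge y'$, where $Z_\theta$ is realized under $z_\theta$. Hence $q(z_\theta)\le r_\theta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cert}]
Parts (a) and (b) are the tangent inequalities for Theorem~\ref{thm:main}, with $\kappa=1/12$ and $\kappa=1/5$. The derivatives are given by~\eqref{eq:coef}. In (b) we average over $m$.

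For (c), multiply the tolerances in $A$ by $\lambda\in(0,1)$. No yield decreases, by Lemma~\ref{lem:moments}, so (b) applies. Now let $\lambda\to0$. The point $w$ is interior to every $K_m$, so $\partial K_m$ meets each affine subspace through $w$ in a null set of that subspace. The yields therefore converge to their values at $\lambda=0$.
\end{proof}

\section{Guarantees for the algorithms}\label{app:algorithms}
\subsection{Continuous budgets}
\begin{proof}[Proof of Theorem~\ref{thm:fw}]
Let $g=-(J_1,\dots,J_d)$ be the gradient of $\log u$ in $t$. While $u>0.9$, we have $0\le J_i\le1$. By~\eqref{eq:bernstein} and a union bound over the rounds, we may assume that $\|\hat g-g\|_\infty\le\varepsilon/(4D)$ in each of the first $40D^2/\varepsilon$ rounds that starts with $u>0.9$. We will see that every round does.

Let $\Delta=\max_{\cB}\log u-\log u(t)$. A maximizer has yield above $0.9$, so Theorem~\ref{thm:main}(a) with $\kappa=0$ gives
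\[
\Delta\le\max_{t'\in\cB}g\cdot(t'-t)\le\hat G+\varepsilon/4 .
\]
Thus $\Delta\le\varepsilon$ if the method stops.

Otherwise $\hat G>3\varepsilon/4$, and the slope of $\log u$ in the direction $a=t^+-t$ is at least $2\hat G/3$. By~\eqref{eq:second} with $b=0$, the second derivative in this direction is at least
\[
-2\sum_ia_i^2(1-J_i)\ge-2D^2
\]
as long as $u>1/2$. The step length $\hat G/(4D^2)$ is less than $1$, since $\hat G\le2D$. The slope stays positive throughout the step, so the yield stays above $0.9$. The increase in $\log u$ is at least
\[
\frac{\hat G^2}{D^2}\Big(\frac16-\frac1{16}\Big)\ge\frac{\max(\Delta,\varepsilon)^2}{18D^2},
\]
because $\max(\Delta,\varepsilon)\le4\hat G/3$.

While $\Delta>\varepsilon$, each round increases $1/\Delta$ by at least $1/(18D^2)$. Afterwards, each round that does not stop decreases $\Delta$ by at least $\varepsilon^2/(18D^2)$. Each phase lasts at most $18D^2/\varepsilon+1$ rounds.
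\end{proof}

\begin{remark}\label{rem:start}
Suppose only that $\max_{\cB}u\ge0.9\,e^{2\varepsilon}$, and that we know $t\in\cB$ and $\lambda_0\ge0$ such that $t-\lambda_0\mathbf 1$ has yield above $0.9$. Run the method on the shifted budgets $\cB-\lambda\mathbf 1$, lowering $\lambda$ from $\lambda_0$ to $0$ in steps of at most $\varepsilon/(2\sqrt d)$.

By Lemma~\ref{lem:moments}, each stage ends with yield at least $0.9\,e^{\varepsilon}$. The derivative of the yield in $\lambda$ is $\Cov(d-|X|^2,Y)$, which is at most $\sqrt{d/2}$ in absolute value. So the shifted output of each stage has yield above $0.9$ and can start the next stage. The conclusion of Theorem~\ref{thm:fw} then holds after $O(1+\lambda_0\sqrt d/\varepsilon)$ stages, with $\delta$ divided among them. The early stages use more precision than the budget allows.
\end{remark}

\subsection{Greedy selection}
\begin{lemma}[Gain from one weight]\label{lem:single}
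Suppose that every $K_m$ has yield above $0.95$, and that $j_i>0$. Then
\[
U_{\{i\}}-U\ge\frac{j_i}{8\log(6/j_i)} .
\]
\end{lemma}
\begin{proof}
For one specification, let $G(x)$ be the probability of acceptance given $X_i=x$. By Corollary~\ref{cor:cert}(c), $G(0)>1/2$. We claim that $G(x)+G(-x)\le2G(0)$ for all $x$.

We may assume that $G(x)>G(0)$ and $G(-x)>0$, the other cases being immediate or symmetric. Ehrhard's inequality for the sections of the specification then shows that $G(x)<1$. It also shows that if $G(0)=\Phi(m)$ and $G(x)=\Phi(m+s)$, then $G(-x)\le\Phi(m-s)$. Since $m>0$, we have $\Phi(m+s)+\Phi(m-s)\le2\Phi(m)$, which proves the claim.

Let $\Xi(x)$ be the average of $G(0)-\frac12(G(x)+G(-x))$ over the specifications. Then $0\le\Xi\le1$ and $\E\,\Xi(X_i)=U_{\{i\}}-U$. For every $L>0$,
\begin{align*}
j_i=\E[(X_i^2-1)\Xi(X_i)]&\le L\,\E\,\Xi(X_i)+\E[X_i^2;\,X_i^2>L]\\
&\le L\,(U_{\{i\}}-U)+2^{3/2}e^{-L/4}.
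\end{align*}
Taking $L=4\log(6/j_i)$ makes the last term smaller than $j_i/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
The argument is the usual one for greedy maximization under weak submodularity~\cite{daskempe}, with Corollary~\ref{cor:cert}(c) supplying the required inequality.

Making weights exact replaces each specification by a closed convex section and lowers no yield. So Corollary~\ref{cor:cert}(c) and Lemma~\ref{lem:single} apply in every round. By~\eqref{eq:bernstein}, we may assume that all estimates in all rounds are accurate to $\varepsilon/(20k)$.

Let $A^*$ be an optimal set of size at most $k$. Let $A$ be the set selected so far, and put $\Delta=U_{A^*}-U_A$. At the current design,
\[
\Delta\le U_{A\cup A^*}-U_A\le5\sum_{i\in A^*\setminus A}j_i .
\]
If $\Delta>\varepsilon$, some remaining weight has $j_i\ge\Delta/(5k)$, so the selected weight has $j_i\ge\Delta/(10k)$. The function $j\mapsto j/\log(6/j)$ is increasing on $(0,1]$. By Lemma~\ref{lem:single}, the round reduces $\Delta$ by at least
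\[
\frac{\Delta}{80k\log(60k/\varepsilon)} .
\]
Initially $\Delta\le1$, and $\Delta$ never increases. Hence $\Delta\le\varepsilon$ after $n$ rounds.
\end{proof}

\end{document}
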